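# Depth versus State Degree in MinMax Recurrent Neural Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A MinMax Recurrent Neural Cascade (MinMax RNC) can be enlarged by adding layers or by raising its *state degree*, the dimension of its individual neurons. We prove tight bounds on how far the second can replace the first. The lower bounds concern star-free languages, and they allow any width, any feedforward networks, and exact real arithmetic.

First, we exhibit a language recognised by $m$ scalar neurons in series whose least state degree at depth $L$ is $2^{\lceil m/L\rceil}$, up to a factor of $8$. Moreover, no fixed state degree is guaranteed to save even one layer. Second, layers of degrees $d_1,\dots,d_L$ suffice for all order-preserving automata with $n+1$ states exactly when $d_1+\dots+d_L\ge n$. Third, the benchmark $\texttt{Sequences}(n)$ introduced with the architecture needs exactly $n$ scalar layers, whereas its optimal depth at degree $d\ge2$ is $\log n/\log\operatorname{lcm}(1,\dots,d)\pm O(1)$. At degree two, logarithmic depth is attained by a network of polynomial size.

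## 1 Introduction

A recurrent network can pay for expressivity with depth or with the dimension of its recurrence. In the MinMax RNCs of Ronca [1], the layers are evaluated one after another, while the parallel scan inside a layer does work cubic in the state degree $d$. On star-free languages either resource suffices alone. Scalar neurons recognise all of them given enough layers, and one neuron of dimension $n$ simulates any $n$-state automaton. The depth that a given language requires is left open in [1]. That paper also reports that training on its $\texttt{Sequences}$ benchmark fails unless depth grows with the length of the pattern.

Known depth lower bounds for related models fall mainly into three kinds.

- *Temporal-logic hierarchies* [2–4] cover layers of flip-flops, which correspond to $d=1$. Their pumping arguments lose most of their force at $d=2$, where $L$ layers can count to $2^L$.
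- *Group-theoretic bounds* determine the depth of diagonal state-space models on group tasks [5]. They give nothing on group-free tasks.
- *Capacity bounds* restrict the total dimension of the state, or its dimension and precision [6, 7]. They give nothing when width is free.

The wreath-product description of deep recurrent networks [8] applies to MinMax RNCs. To get a depth bound from it, one has to handle a layer that runs arbitrarily many nondeterministic $d$-state automata at once, some of which may count.

**Overview.** We find three different rates of exchange between degree and depth.

- *Exponential separation (§4).* In the worst case, a layer of degree $d$ replaces only $\log_2d+O(1)$ flip-flops, however wide it is (Theorem 1). So the one-hot simulation in [1] cannot be substantially improved as a way of reducing depth. For all $d$ and $L$, some language recognised by $L+1$ scalar layers is not recognised by $L$ layers of degree $d$ (Theorem 2).
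- *Exact trade-off (§5).* On order-preserving automata, a layer of degree $d$ is worth exactly $d$ scalar layers in the worst case (Theorem 3).
- *Logarithmic depth (§6).* On $\texttt{Sequences}$, each further layer of degree $d\ge2$ multiplies the attainable pattern length by about $\operatorname{lcm}(1,\dots,d)$ (Theorem 4). Thus modular counting shortens a group-free computation exponentially. The saving survives at polynomial size (Theorem 5).

The depth bounds for $d=1$ are variants of those in [2–4]. To our knowledge, the results for $d\ge2$ are new.

We borrow several ideas. Removing a factor of a cascade by passing to a subsemigroup goes back to Rhodes and Tilson [9]. Induction through low-rank factorisations is used for matrix identities in [10]. Shrinking covers of the state set are due to Zeiger [11]. Section 6 uses latest appearance records [12], bounded time-stamps [13], handshake bits [14], and Linial's colour reduction [15].

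The main text gives the theorems, proof sketches, and the lemmas behind the lower bounds. Appendices A–E give the full proofs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathbb B=\{0,1\}$. Maps written as products are composed from left to right.

**Automata.** Automata are finite and deterministic, and $q\cdot w$ is the state reached from $q$ on the word $w$. A letter is *neutral* if it fixes every state. An automaton is *order-preserving* if its states can be linearly ordered so that $p\le q$ implies $p\cdot a\le q\cdot a$ for every letter $a$. A *flip-flop* is a bit that each step sets, clears, or keeps.

**MinMax RNCs [1].** A neuron of dimension $d$ has a state $x\in\mathbb R^d$. On input $u$ it moves to the state $x'$ given by
$$x'_i=\max\Big\{s(u)_i,\ \max_j\min\{R(u)_{ij},x_j\}\Big\},$$
where $R$ and $s$ are MLPs. A layer is a finite parallel family of neurons. Its output, an MLP of its input and its old and new states, is the input of the next layer. The network *recognises* a language if, for some encoding of the letters, its last output determines membership of every non-empty word.

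The network has *profile* $(d_1,\dots,d_L)$ if it has $L$ layers and the neurons of layer $i$ have dimension at most $d_i$, where $d_i\ge1$. A profile puts no bound on the number of neurons.

**Finite semigroups, cf. [16].** We use two standard facts about a finite non-empty semigroup $S$.

1. There is $\omega\ge1$ such that $s^\omega$ is idempotent for all $s\in S$.
2. There is an idempotent $e\in S$ such that $eSe$ is a group with identity $e$.

## 3 Model

We work with a Boolean form of the architecture. A map $\mathbb B^p\to\mathbb B^q$ is *affine* if it has the form $x\mapsto Ax\vee b$, with Boolean matrix multiplication. Affine maps preserve $\vee$ and are closed under composition.

**Definition 1.** A *Boolean cascade* of profile $(d_1,\dots,d_L)$ has $L$ layers. Layer $i$ consists of finitely many *units*, each with state space $\mathbb B^{d_i}$ and a fixed initial state. On a letter $a$, each unit applies an affine map. The map is an arbitrary function of $a$ and of the states that the earlier layers had before this step. The cascade *tracks* an automaton if the state of the automaton after a word is a function of the state of the cascade after that word.

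Units of smaller dimension are padded with unused coordinates. In inductions we also allow dimension zero, which means a single state.

We often use *substitution*. Fix a word $w_0$, and a word $\phi(c)$ for each letter $c$ of a new alphabet. Reading $w_0\phi(c_1)\cdots\phi(c_k)$ in place of $c_1\cdots c_k$ defines a Boolean cascade over the new alphabet with the same units, since affine maps compose.

**Definition 2.** The following automata are our *tasks*. Each also has a neutral letter, and starts with all bits zero or in state $0$.

- $\texttt{Guards}(m)$ has state set $\mathbb B^m$. For $j\in[m]$, $c\in\mathbb B^{j-1}$ and $b\in\mathbb B$, the letter $\langle c,b\rangle$ sets bit $j$ to $b$ if the first $j-1$ bits equal $c$. The last bit indicates acceptance.
- $\texttt{Locks}(K,L)$ has $L$ banks of $K$ bits, followed by a bank with one bit. The letter $\langle j,i,b\rangle$ sets bit $i$ of bank $j$ to $b$ if all bits of the earlier banks are $1$. The last bit indicates acceptance.
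- $\texttt{Ladder}(n)$ has states $0,\dots,n$. For $j\in[n]$, the letter $\mathsf{up}_j$ sends $j-1$ to $j$, and $\mathsf{down}_j$ sends $j$ to $j-1$. State $n$ is accepting.
- $\texttt{Sequences}(n)$ is $\texttt{Ladder}(n)$ with the letters $\mathsf{down}_j$ replaced by one letter that resets the state to $0$.

In all cases not specified, a letter leaves the state unchanged.

The benchmark in [1] runs two copies of our $\texttt{Sequences}(n)$, with interchangeable tokens for each event. It needs the same depth, since we can run two cascades in parallel or feed it the tokens of one copy only.

**Proposition 1.** *If a Boolean cascade tracks an automaton, then its language is recognised by a MinMax RNC of the same profile, with one neuron per unit. Conversely, if a MinMax RNC recognises the language of a task, then a Boolean cascade of the same profile tracks the task.*

*Proof sketch.* Boolean units are MinMax neurons with values in $\{0,1\}$. Conversely, only finitely many real values occur over a finite alphabet, and comparison with any one of them commutes with $\min$ and $\max$. See Appendix A. ∎

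Appendix A also shows that our lower bounds hold with the two-step convolutions used in the implementation of [1]. All four tasks will be recognised by scalar neurons, so their languages are star-free by [1].

## 4 Exponential Separation

Any $k$ cascaded flip-flops can be merged into one neuron of dimension $2^k$. Our first theorem shows that unlimited width improves on this by at most three flip-flops per layer.

**Theorem 1.** *$\texttt{Guards}(m)$ is recognised by $m$ layers of one scalar neuron each. It is recognised with profile $(d_1,\dots,d_L)$*
$$\text{if}\quad\sum_i\lfloor\log_2d_i\rfloor\ge m,\qquad\text{and only if}\quad\sum_i\big(\lfloor\log_2d_i\rfloor+3\big)\ge m.$$
*Hence its least state degree at depth $L$ lies between $2^{\lceil m/L\rceil-3}$ and $2^{\lceil m/L\rceil}$.*

**Theorem 2.** *For all $d,L\ge1$, $\texttt{Locks}(d+1,L)$ is recognised by $L+1$ layers of at most $d+1$ scalar neurons each. It is not recognised by any MinMax RNC with $L$ layers and state degree $d$.*

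*Proof sketch.* No unit of dimension $d$ can certify that $d+1$ flip-flops have all been set (Lemma 3). We use the first few bits of the task to make an operation on the remaining bits depend on $d+1$ such tests. Each unit of the first layer then confuses the operation with some word that does nothing. Lemma 4 makes this confusion simultaneous for all units, which removes the layer. See Appendix B. ∎

### 4.1 Limits of a Single Layer

Every word induces an affine map on each unit $\nu$ of the first layer. We write $v\equiv_\nu w$ when $v$ and $w$ induce the same map on $\nu$.

For $d\ge1$, an affine map $f:\mathbb B^d\to\mathbb B^d$ is *increasing* if $f(x)\ge x$ for all $x$. It is *thin* if $f=\rho\iota$ for affine maps $\rho:\mathbb B^d\to\mathbb B^{d-1}$ and $\iota:\mathbb B^{d-1}\to\mathbb B^d$. A product with a thin factor is thin.

**Lemma 1.** *An idempotent affine map is increasing or thin.*

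*Proof.* Let $f(x)=Ax\vee b$. If all diagonal entries of $A$ are $1$, then $f$ is increasing. Suppose instead that $A_{ii}=0$. Every $y$ in the image of $f$ is fixed by $f$, so
$$y_i=b_i\vee\bigvee_{j\ne i}A_{ij}y_j.$$
Let $\rho$ apply $f$ and delete coordinate $i$. Let $\iota$ restore that coordinate by the displayed formula. ∎

**Lemma 2.** *Let a word $z$ induce a thin map $\rho\iota$ on a first-layer unit of dimension $d$. Define the compressed unit, of dimension $d-1$, by letting each letter $c$ act as $\iota c\rho$. If $c_1\cdots c_k$ induces $g$ on the compressed unit, then $z\,c_1z\cdots c_kz$ induces $\rho g\iota$ on the original unit.*

*Proof.* The induced map is $\rho(\iota c_1\rho)\cdots(\iota c_k\rho)\iota$. ∎

Consider letters $p_i^b$ with $i\in[d+1]$ and $b\in\mathbb B$. A word *sets* $i$ if it contains a letter with subscript $i$ and the last such letter is $p_i^1$. It *clears* $i$ if the last such letter is $p_i^0$.

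**Lemma 3.** *For every first layer of degree $d$ reading these letters, there is a word $\alpha$ with the following properties. It sets every $i\in[d+1]$, and for each unit $\nu$ some word $\beta_\nu\equiv_\nu\alpha$ clears some $i$.*

*Proof.* We use induction on $d$. For $d=0$, take $\alpha=p_1^1$ and $\beta_\nu=p_1^0$.

For $d\ge1$, choose $\omega$ for the semigroup of maps induced on the layer, and put
$$a=(p_{d+1}^0)^\omega,\qquad b=(p_{d+1}^1)^\omega,\qquad z=(ab)^\omega.$$
Call a unit *increasing* if both $a$ and $b$ are increasing on it. On such a unit, every state $y=x\cdot z$ satisfies $y\le y\cdot a\le y\cdot z=y$. Hence $za\equiv_\nu z$.

On every other unit, $z$ is thin by Lemma 1. Compress these units, and apply the induction hypothesis to them and to the letters with subscripts in $[d]$. This gives words $\alpha'$ and $\beta'_\nu$.

Let $\phi(c)=cz$ and $\alpha=z\,\phi(\alpha')$. This word sets every $i\in[d+1]$ and ends with $z$. For an increasing unit take $\beta_\nu=\alpha a$, which clears $d+1$. For any other unit take $\beta_\nu=z\,\phi(\beta'_\nu)$, which is equivalent to $\alpha$ by Lemma 2. ∎

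Now let $\mathcal A$ be an automaton with state set $P\times Q$. A word *performs* a map $\tau:Q\to Q$ if, from every state, it applies $\tau$ to the second component. It is *idle* if it performs the identity. Let $\mathcal B$ be an automaton on $Q$ whose letters act idempotently, and whose initial state is the second component of that of $\mathcal A$.

**Lemma 4.** *Let a cascade of profile $(d_1,\dots,d_L)$ track $\mathcal A$. Suppose each letter $\tau$ of $\mathcal B$ is performed by a word $T_\tau$ such that, for every first-layer unit $\nu$, some idle word $T_{\tau,\nu}$ satisfies $T_{\tau,\nu}\equiv_\nu T_\tau$. Then a cascade of profile $(d_2,\dots,d_L)$ tracks $\mathcal B$.*

*Proof.* Idle words induce a finite semigroup $S$ of maps on the whole first layer. Choose an idle word $u$ that induces an idempotent $e$ for which $eSe$ is a group. Let $N$ be the order of this group, and put $\phi(\tau)=(uT_\tau u)^N$.

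This word performs $\tau^N=\tau$. For each unit $\nu$,
$$\phi(\tau)\equiv_\nu(uT_{\tau,\nu}u)^N\equiv_\nu u.$$
The right-hand side does not depend on $\nu$, so $\phi(\tau)$ induces $e$ on the whole first layer.

Substitute $\phi$, with $w_0=u$. The resulting cascade tracks $\mathcal B$. Its first layer never changes state and can be deleted. ∎

## 5 Exact Trade-off

For order-preserving automata, the degrees of the layers add up.

**Theorem 3.** *$\texttt{Ladder}(n)$ is recognised with profile $(d_1,\dots,d_L)$ if and only if*
$$d_1+\dots+d_L\ge n.$$
*Such a profile suffices for every order-preserving automaton with $n+1$ states, using at most $n+1$ neurons per layer.*

In particular, one neuron of dimension $n$ recognises a star-free language that needs exactly $\lceil n/d\rceil$ layers at degree $d$. The sum counts each layer's degree once, however many neurons the layer contains.

*Proof sketch.* One word that uses every letter of the ladder fixes all states but the top one. By Lemma 1, inserting this word after each letter either freezes a first-layer unit or lowers its dimension. So one rung of the ladder removes one dimension from the entire layer.

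For the converse, we maintain a set of candidates for the current state. A layer of degree $d$ shrinks it by $d$, by following the automaton inside each window of $d$ consecutive candidates. See Appendix C. ∎

## 6 Logarithmic Depth

Replacing the downward moves of the ladder by a reset leaves its scalar depth unchanged, but changes its depth at higher degrees completely. Let $\Lambda=\operatorname{lcm}(1,\dots,d)$, and recall that $\Lambda\ge2^{d-1}$ [18].

An automaton is *$n$-progressive* if it changes state at most $n$ times on any word without resets, read from the initial state. Here a *reset* is a letter that sends every state to the initial state. Examples are $\texttt{Sequences}(n)$ and all partially ordered automata with $n+1$ states, with or without added resets.

**Theorem 4.** *Let $L_d(n)$ be the least depth of a MinMax RNC of state degree at most $d$ that recognises $\texttt{Sequences}(n)$. Then $L_1(n)=n$, and for $d\ge2$,*
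$$\log_\Lambda\frac{n+3}{3}\ \le\ L_d(n)\ \le\ \lceil\log_\Lambda(n+2)\rceil+2.$$
*The upper bound holds for every $n$-progressive automaton.*

Thus the optimal depth at degree two is $\log_2n\pm O(1)$, and three layers suffice at degree $O(\log n)$.

*Proof sketch.* The lower bound follows from the eventual periodicity of a cascade on a periodic input.

For the upper bound, we give each input position an address, using counters that do not depend on the state of the automaton. Every position where that state changes turns out to be the first position with its address. The last layer records the order in which addresses first appear, which determines the run. See Appendix D. ∎

This construction is extremely wide. A different one avoids that, at the cost of a constant factor in depth.

**Theorem 5.** *For $n\ge2$, $\texttt{Sequences}(n)$ is recognised by a MinMax RNC of state degree two with at most $8\lceil\log_2n\rceil+2$ layers, $O(n^5\log^4n)$ neurons, and MLPs of size polynomial in $n$.*

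*Proof sketch.* At any time, at most $n$ past positions matter as starting points of partial matches. If these positions have distinct names, one layer of flip-flops can store data attached to them. We build names for a pattern from names for its two halves, using eight more layers. See Appendix E. ∎

## 7 Conclusion

Scalar neurons suffice for every star-free language, but the state degree strongly affects the depth needed. Raising it to $d$ divides the depth by about $\log_2d$ on guarded writes and by $d$ on the ladder, and it makes the depth logarithmic on $\texttt{Sequences}$. Additional width improves none of these rates.

**Limitations.** (i) The lower bounds concern exact recognition at all input lengths, and depth counts recurrent layers only. (ii) We do not claim that training finds our constructions. (iii) We do not determine the worst-case depth at degree $d$ over all group-free automata with $n$ states. In particular, we leave open whether it is $O(n/d)$.

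# Appendices

## A Boolean Cascades (Proof of Proposition 1)

**From cascades to networks.** Encode letters in binary. Let each layer pass on its input together with its old and new states. Each unit becomes a neuron whose coefficients are Boolean functions of its input. ReLU MLPs compute Boolean functions exactly, with size polynomial in the size of a circuit for them. The last output function reads off acceptance.

**From networks to cascades.** Suppose a layer receives only finitely many distinct inputs. Every state coordinate then lies in the finite set $V$ of initial coordinates and entries of $R(u)$ and $s(u)$. So the layer has finitely many outputs. By induction this holds for all layers, as observed in [1].

For $\theta\in V$, the indicator of $x\ge\theta$ turns $\min$ into $\wedge$ and $\max$ into $\vee$. Replace each neuron by one Boolean unit of the same dimension for each $\theta\in V$. Together these units determine its state. The input of a layer is a function of the letter and the old states of the earlier layers, so the result is a Boolean cascade.

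Two words that lead to the same network state agree on all non-empty continuations. It remains to check that any two states of a task are distinguished by a non-empty word. If exactly one is accepting, use the neutral letter. Otherwise proceed as follows.

- In $\texttt{Guards}$, change the last bit under a guard that only one of the states satisfies.
- In $\texttt{Locks}$, choose a differing bit in the first bank where the states differ. In bank order, issue the letters that set every bit to $1$, except the chosen bit and the last bit. Then issue the letter that changes the last bit. It takes effect in exactly one run.
- For states $i<j<n$ of the other two tasks, use $\mathsf{up}_{j+1}\cdots\mathsf{up}_n$. ∎

**Remark (convolutions).** Suppose each layer is preceded by a buffer holding its previous input. The system still has finitely many reachable states. Let $N$ exceed their number, and read $N$ neutral letters at the start and after every letter.

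At the last two times of such a block, the components preceding a given buffer lie on a cycle of the neutral letter. Their present state therefore determines their previous state, and hence the content of the buffer. By induction, at block ends each buffer is a function of the recurrent states of earlier layers. Thresholding and substitution now give a Boolean cascade of the same profile. So all our lower bounds hold with convolutions.

## B Exponential Separation (Proofs of Theorems 1 and 2)

**Upper bounds.** Each bit of $\texttt{Guards}(m)$ is a flip-flop controlled by the letter and the earlier bits. This gives $m$ layers of one scalar unit. The same reasoning gives $L+1$ layers for $\texttt{Locks}(d+1,L)$, one per bank.

If $\sum_i\lfloor\log_2d_i\rfloor\ge m$, split the bits of $\texttt{Guards}(m)$ into consecutive groups of sizes at most $\lfloor\log_2d_i\rfloor$. Group $i$ has at most $d_i$ joint states. Its transitions are selected by the letter and the earlier groups, and they are affine in the one-hot encoding.

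**Lower bound in Theorem 1.** We use induction on $L$. A cascade without layers has one state, so it cannot track $\texttt{Guards}(m)$ for $m\ge1$.

Let $L\ge1$, $d=d_1$ and $k=\lfloor\log_2d\rfloor+1$. If $m\le k+2$, the inequality holds. Otherwise write a state as
$$(r,v,g,q)\in\mathbb B^k\times\mathbb B\times\mathbb B\times\mathbb B^{m-k-2}.$$
Since $2^k\ge d+1$, we can choose distinct $r_1,\dots,r_{d+1}\in\mathbb B^k$.

For any set $C\subseteq\mathbb B^{j-1}$, the product of the letters $\langle c,b\rangle$ over $c\in C$ writes $b$ to bit $j$ exactly when the preceding bits lie in $C$. Hence there are words with the following effects and no others:

- $\mathsf{load}_i$ sets $r$ to $r_i$;
- $\mathsf{arm}$ sets $g$ to $1$;
- $\mathsf{check}$ sets $g$ to $0$ if $v=0$;
- $\mathsf{do}_\tau$ applies $\tau$ to $q$ if $g=1$, for each letter $\tau$ of $\texttt{Guards}(m-k-2)$.

Apply Lemma 3 to the letters $p_i^b=\langle r_i,b\rangle$, which set $v$ to $b$ when $r=r_i$. Put
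$$T_\tau=\mathsf{arm}\ \prod_{i=1}^{d+1}\big(\mathsf{load}_i\ \alpha\ \mathsf{check}\big)\ \mathsf{do}_\tau.$$
In factor $i$, only the letters of $\alpha$ with subscript $i$ take effect, and they leave $v=1$. So $g$ stays $1$, and $T_\tau$ performs $\tau$.

Given a unit $\nu$, let $i$ be an index that $\beta_\nu$ clears. Obtain $T_{\tau,\nu}$ by replacing $\alpha$ with $\beta_\nu$ in factor $i$. Then $T_{\tau,\nu}\equiv_\nu T_\tau$. The check in that factor sets $g$ to $0$, and nothing later restores it, so $T_{\tau,\nu}$ is idle.

By Lemma 4, a cascade of profile $(d_2,\dots,d_L)$ tracks $\texttt{Guards}(m-k-2)$. Since $k+2=\lfloor\log_2d_1\rfloor+3$, the induction is complete. ∎

**Lower bound in Theorem 2.** Apply Lemma 3 to the letters $p_i^b=\langle1,i,b\rangle$ of the first bank. The later banks form a copy of $\texttt{Locks}(d+1,L-1)$. For a letter $\tau$ of that copy, $\alpha\tau$ performs $\tau$, whereas $\beta_\nu\tau$ is idle. So Lemma 4 removes one layer and one bank. After $L$ steps, a cascade without layers tracks the last bit, which is impossible. ∎

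**Remark (small alphabets).** The exponential separation does not depend on the large alphabet of $\texttt{Guards}$. Take $L$ blocks $(r,r',v,g)$ with $r,r'\in\mathbb B^k$, followed by one accepting bit. A letter acts on one block, or writes the accepting bit, provided $g=1$ in all earlier blocks. Within a block, it does one of the following: write one bit of $r$ or $r'$; write $v$ if $r=r'$; arm; check.

This automaton has $O(kL)$ letters and flip-flops, arranged in $3L+1$ layers. Let $p_i^b$ be the word that loads $r_i$ into $r'$ and then writes $b$ to $v$ if $r=r'$. The same proof shows that tracking it with $L$ layers requires degree at least $2^k$.

## C Exact Trade-off (Proof of Theorem 3)

**Lower bound.** We prove the bound by induction on $n$, for any initial state and without using the neutral letter. The case $n=0$ is trivial.

Let $n\ge1$. Delete any layers of degree zero. Some layer remains, since all states of the ladder are reachable. Substitute $c^\omega$ for each letter $c$. This does not change the ladder, and it makes every letter idempotent on the first layer. Let
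$$z=\mathsf{up}_n\cdots\mathsf{up}_1\ \mathsf{down}_1\cdots\mathsf{down}_n.$$
The first half sends each $i<n$ to $i+1$, and the second half sends it back. So $z$ fixes $0,\dots,n-1$, and it sends $n$ to $n-1$.

Substitute again, with $w_0=z^\omega$ and $\phi(c)=cz$ for the letters $c$ of $\texttt{Ladder}(n-1)$. The new cascade tracks $\texttt{Ladder}(n-1)$ from some initial state. Consider a unit of its first layer.

Suppose all letters of $\texttt{Ladder}(n)$ are increasing on the unit. Its state $y$ after $w_0$ satisfies $y\cdot z^\omega=y$. The states along this loop never decrease, so they all equal $y$. Since $z$ contains every letter, every letter fixes $y$. The unit is therefore constant and can be deleted.

Otherwise $z$ is thin on the unit, by Lemma 1. Let $x_0$ be the original initial state of the unit. By Lemma 2, its state after $w_0\phi(c_1\cdots c_k)$ is the image under $\iota$ of the state of the compressed unit started at $\rho(x_0\cdot z^{\omega-1})$. We can therefore replace it by the compressed unit.

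This gives a cascade of profile $(d_1-1,d_2,\dots,d_L)$ tracking $\texttt{Ladder}(n-1)$. By induction, $\sum_id_i-1\ge n-1$. ∎

**Upper bound.** Fix an order-preserving automaton. Let $w_t$ be the letter and $q_t$ the state at time $t$. A *cover of size $k$* assigns to each reachable cascade state a set of at most $k$ automaton states, so that along every run the assigned sets satisfy
$$q_t\in S_t,\qquad S_{t-1}\cdot w_t\subseteq S_t.$$
The empty cascade has a cover of size $n+1$, and a cover of size $1$ tracks the automaton. It suffices to turn a cover of size $k$ into one of size $\max(1,k-d)$ by adding one layer of $k$ units of dimension $d$.

Number the elements of each $S_t$ in increasing order, and let $r_t$ be the number of $q_t$. Step $t$ induces an order-preserving map $[|S_{t-1}|]\to[|S_t|]$. Extend it to an order-preserving map $f_t:[k]\to[k]$ by repeating its last value. The letter and the old states of the existing layers determine $f_t$.

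For $0\le s\le t$, let $f_{s,t}=f_{s+1}\cdots f_t$, and let $I_s$ be its image, with $t$ fixed. Then $r_t\in I_0\subseteq I_1\subseteq\dots\subseteq I_t$.

For each window $W=\{j,\dots,j+d-1\}\cap[k]$, where $j\in[k]$, define
$$P_0^W=\{r_0\}\cup([k]\setminus W),\qquad P_t^W=f_t(P_{t-1}^W)\cup([k]\setminus W).$$
The indicator vector of $P_t^W\cap W$ has affine updates, so one unit maintains it. Put $P_t=\bigcap_WP_t^W$. Then $r_t\in P_t$ and $f_t(P_{t-1})\subseteq P_t$. The elements of $S_t$ whose numbers lie in $P_t$ therefore form a cover.

To bound its size, take $p\in P_t$ with $p\ne r_t$. Unrolling the recurrence shows that, for every window $W$, there are $s\le t$ and $x\notin W$ with $f_{s,t}(x)=p$. So the preimages of $p$, collected over all times $s$, do not fit in one window. Hence there are $x,y$ and times $s_x,s_y$ such that
$$y-x\ge d,\qquad f_{s_x,t}(x)=p=f_{s_y,t}(y).$$
Since the maps preserve order, $I_{s_x}$ has at most $x$ elements that are $\le p$, and $I_{s_y}$ has at most $k-y$ elements that are $>p$. Thus, for $s(p)=\min(s_x,s_y)$, the set $I_{s(p)}$ contains $p$ and has at most $k-d$ elements.

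If there is no such $p$, then $P_t=\{r_t\}$. Otherwise the largest of the nested sets $I_{s(p)}$ contains all of $P_t$, so $|P_t|\le k-d$. ∎

## D Optimal Depth for Sequences (Proof of Theorem 4)

The following is a standard fact about Boolean matrices, cf. [17]. We include a proof for the affine case.

**Lemma 5.** *Every affine $f:\mathbb B^d\to\mathbb B^d$ satisfies $f^{N+\Lambda}=f^N$, where $N=2^d-1$.*

*Proof.* Every orbit is periodic after $N$ steps. The set $P$ of periodic points is the image of $g=f^\omega$. It is closed under $\vee$ and has least element $g(0)$. Every other element of $P$ is a join of images under $g$ of standard basis vectors. So $P$ has at most $d$ join-irreducible elements besides $g(0)$.

The map $f$ is a $\vee$-preserving bijection of $P$. It therefore fixes $g(0)$ and permutes these irreducible elements. Hence $f^\Lambda$ fixes all of them, and so fixes $P$. ∎

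**Lower bound.** Let $w=\mathsf{up}_n\cdots\mathsf{up}_1$. After $w^m$, the task is in state $\min(m,n)$. Let $X_i(m)$ be the state of the first $i$ layers after $w^m$, and put $\tau_i=N\sum_{j=0}^{i-1}\Lambda^j$. We claim that
$$X_i(m+\Lambda^i)=X_i(m)\qquad\text{for all }m\ge\tau_i.$$
This is trivial for $i=0$. Suppose it holds for $i$. After $w^{\tau_i}$, successive blocks $w^{\Lambda^i}$ apply the same affine map to any given unit of layer $i+1$. Lemma 5 gives the claim for $i+1$ at $m=\tau_i+N\Lambda^i=\tau_{i+1}$, and determinism gives it for larger $m$.

The claim for $i=L$ forces $\tau_L\ge n$. For $d=1$ we have $N=\Lambda=1$, so $L\ge n$, and Theorem 3 shows that $n$ layers suffice. For $d\ge2$, the bound $\Lambda\ge2^{d-1}$ gives $N\le3(\Lambda-1)$. Hence $n\le3(\Lambda^L-1)$. ∎

**Upper bound.** Fix an $n$-progressive automaton. A reset will return every unit to its initial state, which is an affine operation. So consider a word $w_1w_2\cdots$ over the set $\Sigma_0$ of the other letters.

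The *type* of position $t$ is the pair $(a,B)$, where $a=w_t$ and $B$ is the set of letters after the previous occurrence of $a$, up to and including position $t$. If there is no previous occurrence, $B=\Sigma_0$.

Let $c_{a,B}(t)$ count the positions of type $(a,B)$ in the longest suffix of $w_1\cdots w_t$ that uses only letters of $B$. Put $\ell=\lceil\log_\Lambda(n+2)\rceil$. The *address* of $t$ consists of $w_t$ and all the values $c_{a,B}(t)\bmod\Lambda^\ell$.

*Claim 1. If $s<t$, then $c_{a,B}(s)<c_{a,B}(t)$ for some $(a,B)$.*

Let $C$ be the set of letters in $w_{s+1}\cdots w_t$. Let $r$ be least such that $w_{s+1}\cdots w_r$ contains all of $C$. The letter $w_r$ does not occur strictly between $s$ and $r$, so the type $(a,B)$ of $r$ has $B\supseteq C$. This counter is incremented at $r$ and is not cleared during $(s,t]$.

*Claim 2. If the automaton changes state at $t$, then every $c_{a,B}(t)$ is at most $n+1$.*

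Let $s_1<\dots<s_c$ be the positions counted. Each interval $(s_i,s_{i+1}]$ contains every letter of $B$. If the state did not change during one of these intervals, it would be fixed by all of $B$, and so it could not change at $t$. Each interval therefore contains a change, and $c-1\le n$.

Since $\Lambda^\ell\ge n+2$, the claims show that every position where the state changes is the first position with its address. List the addresses in order of first appearance and read off their letters. The resulting subsequence omits only positions where the state did not change, so it leads to the same state. We compute this list with $\ell+2$ layers.

*First layer.* For distinct letters $a,b$, keep a flip-flop that starts at $1$, is cleared by $a$, and is set by $b$. The current letter and the old values of these flip-flops determine the type.

*Next $\ell$ layers.* Each layer holds one base-$\Lambda$ digit of every counter, least significant first. A digit is stored as its residues modulo $1,\dots,d$, each in a one-hot unit. It is cleared when the letter is outside $B$. It is incremented when the type is $(a,B)$ and all lower digits were $\Lambda-1$. Both operations are affine.

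*Last layer.* The letter and the old states of the earlier layers determine the current address. For each ordered pair $(\gamma,\gamma')$ of addresses, keep a unit $(x,y)$ that starts at $(1,0)$. Address $\gamma$ replaces $y$ by $y\vee x$, using the old value of $x$, and address $\gamma'$ clears $x$. Then $y=1$ exactly when $\gamma$ has appeared and $\gamma'$ did not appear strictly before its first appearance. These bits determine the list. ∎

## E Polynomial Size (Proof of Theorem 5)

Write $a_j$ for $\mathsf{up}_j$. All layers but the last treat the reset as a neutral letter. A *signal of depth $\ell$* is a quantity determined at each step by the letter and the old states of the first $\ell$ layers. It can control layer $\ell+1$.

**Names.** For an interval $I=\{i,\dots,j\}\subseteq[n]$ and $k\in I$, define $r_k^I(t)$ as follows. Initially it is $0$. The letter $a_i$ at time $t$ sets $r_i^I$ to $t$. For $k>i$, the letter $a_k$ copies $r_{k-1}^I$ to $r_k^I$. Thus $r_k^I(t)$ is the latest starting position of a subsequence $a_i\cdots a_k$ in the first $t$ letters, or $0$ if there is none.

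Call the occurrences of $a_i$ *writes*. A write is *live* at time $t$ if it equals some $r_k^I(t)$. At most $n$ writes are live at once. Every write is live when it occurs, and once it stops being live it never becomes live again.

A *naming* of $I$ gives each write $s$ a name $\lambda(s)$, so that distinct writes that are live at the same time have different names. The value $0$ gets a special name. Every naming has the following property:

> $(*)$ A live write is the most recent write with its name.

The naming is *available at depth $\ell$* if all the $\lambda(r_k^I(t))$ are signals of depth $\ell$. For a one-element interval, a single name suffices. It is available at depth $1$, using a flip-flop that records whether $a_i$ has occurred.

**Transport.** Suppose a naming with $N$ names is available at depth $\ell$, and let $y(t)$ be a $b$-bit signal of depth $\ell$, with a default value $y(0)$. Add a layer with $N$ slots of $b$ flip-flops. At a write $t$, store $y(t)$ in slot $\lambda(t)$. By $(*)$, every $y(r_k^I(t))$ is then a signal of depth $\ell+1$.

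Now split $I$ into $I'=\{i,\dots,h\}$ and $I''=\{h+1,\dots,j\}$. Then
$$r_k^I(t)=r_k^{I'}(t)\quad(k\le h),\qquad r_k^I(t)=r_h^{I'}\big(r_k^{I''}(t)\big)\quad(k>h).$$
So, given namings of the two halves, two layers transport any signal through $I$. In particular, once the name of the current write under a naming of $I$ is a signal, two more layers make that naming available.

**Combining two namings.** Let $\lambda'$ and $\lambda''$ be namings of $I'$ and $I''$, with $N$ names each. An occurrence $s$ of $a_{h+1}$ is a *transfer of type $(\alpha,\beta)$* if $\lambda'(r_h^{I'}(s))=\alpha$ and $\lambda''(s)=\beta$.

For each pair $(\alpha,\beta)$, add a flag that is set by writes with $\lambda'$-name $\alpha$ and cleared by transfers of type $(\alpha,\beta)$. In a second layer, add a parity bit $c_{\alpha\beta}$, stored one-hot in a unit of dimension two. It toggles whenever a transfer of type $(\alpha,\beta)$ finds the flag set. Give a write $t$ with $\lambda'(t)=\alpha$ the *long name*
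$$\big(\alpha,\ (c_{\alpha\beta}(t))_{\beta\in[N]}\big).$$

We check that this is a naming of $I$. Let $x<y$ be writes that are live together, so that $x$ is live at time $y$. We may assume $\lambda'(x)=\lambda'(y)=\alpha$. Then $x$ is not live for $I'$ at time $y$. So $x=r_h^{I'}(s)$ for some $s$ that is live for $I''$ at time $y$, where $x<s<y$.

Put $\beta=\lambda''(s)$, so that $s$ is a transfer of type $(\alpha,\beta)$. By $(*)$ for $I'$, no write in $(x,s]$ has $\lambda'$-name $\alpha$. By $(*)$ for $I''$, no transfer of type $(\alpha,\beta)$ occurs in $(s,y]$. Hence exactly one transfer of this type in $(x,y]$ finds the flag set, namely the first. Therefore $c_{\alpha\beta}(x)\ne c_{\alpha\beta}(y)$.

**Shortening names.** Suppose a naming $\lambda$ of $I$ by $b$-bit integers is available. At a write $t$, let $p$ be the least prime that divides none of the differences $\lambda(t)-\lambda(s)$, where $s$ ranges over the other live writes. Give $t$ the new name $(p,\lambda(t)\bmod p)$. An earlier live write $s$ with the same new name would satisfy $p\mid\lambda(t)-\lambda(s)$, so this is again a naming.

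The product of the differences is non-zero, has absolute value below $2^{nb}$, and is divisible by every prime below $p$. By Chebyshev's estimate, the product of the primes below $p$ grows exponentially in $p$. So $p=O(nb)$, and there are $O(n^2b^2)$ new names.

Long names have $O(N)$ bits. One shortening leaves $O(\log(nN))$ bits, and a second leaves $O(n^2\log^2(nN))$ names. This is at most $N$ if $N=\lceil Cn^2\log_2^2n\rceil$ for a sufficiently large absolute constant $C$.

**The cascade.** One merge uses two layers for the flags and parities. It uses two transport layers for each of the long, intermediate, and final namings. That is eight layers and $O(N^2)$ units. Merging along a balanced binary tree makes a naming of $[n]$ available at depth $8\lceil\log_2n\rceil+1$, with $O(nN^2)$ units.

The last layer has one flip-flop per name, set by writes with that name and cleared by resets. By $(*)$, it tells us for each $k$ whether $r_k^{[n]}(t)$ is a write with no reset after it. The largest such $k$, or $0$ if there is none, is the state of $\texttt{Sequences}(n)$. Evaluating this signal on the neutral letter expresses that state as a function of the cascade state, so the cascade tracks the task.

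Every update is selected by table look-ups and integer arithmetic on polynomially many bits. It therefore has a circuit of polynomial size, and Appendix A gives MLPs of polynomial size. ∎
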